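# Non-Lipschitz minimizers of a convex integral functional of the gradient with quadratic growth and the Strong Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $n\ge4$ we construct a real-analytic Lagrangian on $\mathbb R^n$ with positive definite Hessian, as close as we wish to $\frac12|\xi|^2$ uniformly together with its gradient, which has a continuous scalar minimizer that fails to be Lipschitz at every point of a set of Hausdorff dimension $n$. Two distinct ordered minimizers of the same functional coincide on this set, so the Strong Maximum Principle does not extend from affine to arbitrary test functions. We also disprove, by an example in the plane, the conjecture of Goncharov and Santos that their one-point Strong Maximum Principle requires a densely star-shaped domain.

**Key words:** *convex variational problems, Lipschitz regularity, singular sets, Strong Maximum Principle, comparison theorems*

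**Mathematics Subject Classification (2020):** 49N60, 35B50, 35B65

## 1 Introduction

Solutions of a scalar variational problem

$$\operatorname{Min}\Big\{\int_\Omega L(\nabla u)\,dx:\ u\in u_0+W^{1,1}_0(\Omega)\Big\}\tag{1.1}$$

with a convex Lagrangian share many properties with harmonic functions, and these can often be proved by comparison alone. In this way A. Cellina [1] characterized the rotationally symmetric Lagrangians satisfying the *Strong Maximum Principle* (SMP), which says that a nonnegative continuous minimizer on a connected domain is either positive or identically zero. For $n>1$ the condition is that $L$ has neither a flat piece nor a corner at the origin.

V. V. Goncharov and T. J. Santos [13] extended this to functions of an arbitrary convex gauge, using local estimates which bound a minimizer from one side by a cone. They also proposed to replace zero by a nonconstant minimizer, called a *test function*. They proved such a principle for cones in densely star-shaped domains and conjectured that this condition on the domain is necessary.

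We ask how much of this picture survives without symmetry. Can a minimizer always be enclosed locally between two cones, that is, is it locally Lipschitz? Must two ordered minimizers which touch coincide? When $L$ is smooth and $\nabla^2L>0$, Lipschitz minimizers are smooth by the De Giorgi–Nash theorem, and Hopf's principle applies to their difference. So the first question is the decisive one.

Quadratic growth of $L$ alone gives Hölder continuity [10]. Lipschitz continuity is known under an additional hypothesis, such as uniform convexity [7], possibly only at infinity [8], convergence of $\nabla^2L$ at infinity to a positive definite matrix [2], or a special structure [19]. If only the values of $L$ are asymptotic to $\frac12|\xi|^2$, the gradient is locally integrable to every finite power [5]; see also [20].

The non-Lipschitz minimizers known to us are of other kinds. They involve different growth in different directions [9, 14], linear growth [3, 12], or vector-valued maps [18, 21]. Mooney's singular scalar minimizer [16] is Lipschitz. As far as we know, it was open whether convexity and quadratic growth imply Lipschitz continuity in the scalar case.

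We show that they do not. For $n\ge4$ and any $\varepsilon>0$ there is a real-analytic $L$ with

$$\nabla^2L(\xi)>0,\qquad \big|L(\xi)-\tfrac12|\xi|^2\big|+|\nabla L(\xi)-\xi|\le\varepsilon\qquad\forall\xi\in\mathbb R^n,\tag{1.2}$$

for which both questions have a negative answer, on a set of Hausdorff dimension $n$ (Theorem 3). In particular, convergence of the Hessian in [2] cannot be replaced by uniform closeness of $L$ and $\nabla L$.

The construction combines the two degeneracies excluded by Cellina's conditions. Write $x=(t,y,z)$ and $\xi=(\tau,\eta,\zeta)$ in $\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$. We start from a Lagrangian which near $\zeta=0$ has the form $\frac12|\eta|^2+\phi(\tau)+|\zeta|$, where $\phi$ is a broken line following a parabola. Along a flat piece of $\phi$ the slope $\partial_tu$ can be raised with a very small error in the equation. To pass a corner of $\phi$ the flux must grow by a unit, and this is the real obstacle.

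We overcome it in Section 3. We bend the corner slightly near $\eta=0$ and place the solution on a strong harmonic saddle in $y$. The gradient then records the position, and the bent corner acts as a thin conducting wire which collects a weak source into a unit flux. In Section 4 we pass all the corners and obtain a singular solution in three variables with a small right-hand side. In Section 5 the term $|\zeta|$ absorbs this right-hand side, and we show that the singularities persist when the Lagrangian is made analytic. The device of designing the Lagrangian on the gradient image of a saddle is also used in [16].

Section 6 is independent of the others. There we disprove the conjecture of [13] by a planar example.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $s^\pm=\max\{\pm s,0\}$, and $D_r$ for the open disc of radius $r$ about the origin of $\mathbb R^2$. A *minimizer* is a solution of (1.1) with its own boundary values and with a finite integral.

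Suppose that

$$L\text{ is strictly convex and }\sup_\xi\big|L(\xi)-\tfrac12|\xi|^2\big|<\infty.\tag{2.1}$$

Then (1.1) has a unique solution for each $u_0\in W^{1,2}$, and the *comparison principle* holds: if $U_1,U_2$ are minimizers on a bounded open set and $(U_1-U_2)^+\in W^{1,2}_0$, then $U_1\le U_2$. Indeed, $\min\{U_1,U_2\}$ and $\max\{U_1,U_2\}$ have the boundary values of $U_1$ and $U_2$ and the same total energy, so uniqueness applies.

The first lemma is a form of the classical Haar–Radó estimate (compare [15]). Its point is that the constant does not depend on $L$.

**Lemma 1** *Let $\Omega$ be the unit ball and let $L$ satisfy (2.1). Assume that $u_0\in W^{1,2}_{loc}(\mathbb R^n)$ and $|u_0(x)-u_0(x')|\le K|x-x'|^{1/2}$ whenever $|x-x'|\le2$. Then the solution $U$ of (1.1) equals $u_0$ on $\partial\Omega$ and satisfies $|U(x)-U(x')|\le5K|x-x'|^{1/4}$ on $\overline\Omega$.*

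**Proof.** For $x,x_0\in\partial\Omega$ and $\delta>0$ we have

$$|x-x_0|^{1/2}\le\delta^{1/2}+\delta^{-3/2}|x-x_0|^2=\delta^{1/2}+2\delta^{-3/2}(1-x\cdot x_0).$$

Comparison with affine functions gives $|U(x)-u_0(x_0)|\le K(\delta^{1/2}+2\delta^{-3/2}|x-x_0|)$ in $\Omega$. Choosing $\delta=|x-x_0|^{1/2}$, we obtain $|U(x)-u_0(x_0)|\le3K|x-x_0|^{1/4}$.

Extend $U$ by $u_0$ outside $\Omega$. For $|h|\le2$ it follows that $(U(\cdot+h)-U-5K|h|^{1/4})^+$ vanishes a.e. outside the convex set $\Omega\cap(\Omega-h)$. By comparison it vanishes in this set too. ∎

**Lemma 2** *Let $C_0$ be a closed interval of length one. For $k\ge1$ divide each interval of $C_{k-1}$, or the middle half of each, into the same number (at least two) of cells of length $d_k$. Obtain $C_k$ by shrinking all cells about their centres by a common factor less than one. If $d_k\le|C_k|^k$ for all $k$, then $\bigcap_kC_k$ carries a probability measure $\nu$ such that $\nu(I)\le c_s|I|^s$ for every $s\in\,]0,1[$ and every interval $I$.*

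**Proof.** Let $\nu$ give equal mass to the intervals of each $C_k$. A cell of generation $k+1$ has mass at most $2d_{k+1}/|C_k|$. If $d_{k+1}\le|I|<d_k$, then $I$ meets at most $3|I|/d_{k+1}$ such cells. Hence $\nu(I)\le6|I|/|C_k|\le6|I|^{1-1/k}$. ∎

We fix a radial function $\theta\in C_c^\infty(D_1)$ with $0\le\theta\le1$ and $\theta=1$ on $D_{1/2}$. For $\ell>0$ we denote by $\chi_\ell\in C_c^\infty(]-\ell,\ell[)$ a function with $0\le\chi_\ell\le1$, $\chi_\ell=1$ on $[-\ell/2,\ell/2]$ and $t\chi_\ell'(t)\le0$. Finally, put

$$Q(y):=\tfrac12(y_1^2-y_2^2),\qquad Sy:=\nabla Q(y)=(y_1,-y_2).$$

## 3 Local constructions

In this section and the next one the variables are $(t,y)\in\mathbb R\times\mathbb R^2$. We begin with the familiar fact that a small Laplacian is compatible with a large Hessian (see [11, Problem 4.9]).

**Lemma 3** *Given $\Lambda,R,\varepsilon>0$, there is $q\in C_c^\infty(D_R)$ such that $q=\Lambda Q$ near the origin and $|q|+|\nabla q|+|\Delta q|\le\varepsilon$.*

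**Proof.** Let $\kappa$ be smooth, equal to $1$ on $]-\infty,-2]$ and to $0$ on $[-1,\infty[$. Put $q=\Lambda Q(y)\,\kappa(N^{-1}\log|y|)$. This function is supported in $|y|\le e^{-N}$, and

$$\Delta q=\Lambda Q(y)|y|^{-2}\big(4N^{-1}\kappa'+N^{-2}\kappa''\big).$$

It suffices to take $N$ large. ∎

Next we produce a unit flux from a weak source. For the moment the equation is allowed to depend on $y$.

**Lemma 4** *Given $\ell,\varepsilon>0$, there exist $\delta>0$, a smooth convex function $Y$ on $\mathbb R$, a radial function $b\in C_c^\infty(\mathbb R^2)$ and $V\in C_c^\infty(]-\ell,\ell[\times D_1)$ such that*

**(a)** *$Y=0$ on $]-\infty,2\delta]$ and $Y'=1$ on $[3\delta,\infty[$;*

**(b)** *$0\le b\le2\delta$, and $b=2\delta$ near the origin;*

**(c)** *$V=2\delta t$ on $[-\ell/2,\ell/2]\times D_{1/2}$;*

**(d)** *$\big|\Delta_yV+\partial_t\big[Y'(\partial_tV+b(y))\big]\big|\le\varepsilon$ everywhere.*

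**Proof.** Put $\psi(t)=t\chi_\ell(t)$, so that $\psi'\le1$. Fix $\delta$ with $2\delta|\psi\,\Delta\theta|\le\varepsilon/2$, and fix $Y$ satisfying (a). For $0<\rho<1/4$ define

$$b(y):=2\delta\,\theta(y/\rho),\qquad s(t,y):=Y'\big(2\delta\psi'(t)\theta(y)+b(y)\big).$$

The function $s$ vanishes if $|y|\ge\rho$ or $t\notin\operatorname{supp}\psi$. Its derivatives in $t$ vanish for $|t|\le\ell/2$, and each of them is bounded independently of $\rho$. Set

$$W(t,y):=\frac1{2\pi}\int_{D_\rho}\log|y-y'|\;\partial_ts(t,y')\,dy',\qquad V:=(2\delta\psi-W)\,\theta .$$

Then $V$ has the required support, (b) and (c) hold, and $\Delta_yW=\partial_ts$.

As $\rho\to0$, the functions $W,\partial_tW,\partial_t^2W$ tend to zero uniformly for $|y|\le1$, and $\nabla_yW$ tends to zero uniformly for $\frac12\le|y|\le1$. Consequently, with errors that are uniform in $(t,y)$,

$$\Delta_yV=2\delta\psi\,\Delta\theta-\partial_ts+o(1),$$

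$$\partial_t\big[Y'(\partial_tV+b)\big]=Y''(\partial_tV+b)\,\partial_t^2V=\partial_ts+o(1).$$

Thus (d) holds for small $\rho$. ∎

We now remove the dependence on $y$. For a smooth function $P(\tau,\eta)$ write

$$\mathcal D_Pv:=\Delta_yv+\operatorname{div}\big(\nabla P(\nabla v)\big).$$

This is the Euler–Lagrange operator of $\frac12|\eta|^2+P$. The next statement says that a corner of unit size can be passed with an arbitrarily small error.

**Theorem 1** *Given $\ell,\varepsilon>0$, there exist numbers $m>0$ and $0<r<\min\{m,\frac14\}$, and functions $P\in C^\infty(\mathbb R^3)$, $v\in C_c^\infty(]-\ell,\ell[\times D_1)$, such that*

**(i)** *$P+\varepsilon|\eta|^2$ is convex, $P=0$ for $\tau\le0$, and $P-\tau^+$ is bounded;*

**(ii)** *$P-\tau$ is constant on $\{\tau\ge m-r,\ |\eta|\le r\}$;*

**(iii)** *$v=mt$ on $[-\ell/8,\ell/8]\times[-r,r]^2$;*

**(iv)** *$|\mathcal D_Pv|\le\varepsilon$ everywhere.*

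**Proof.** Take $\delta,Y,b,V$ from Lemma 4, applied with $\ell/2$ and $\varepsilon/2$.

*Step 1. The strength of the saddle.* For $\Lambda>0$ put

$$\Xi:=Sy+\Lambda^{-1}\nabla_yV,\qquad s_\Lambda:=Y'\big(\partial_tV+b(\Xi)\big),$$

$$H_\Lambda:=\Delta_yV+\partial_ts_\Lambda+\Lambda^{-1}\operatorname{div}_y\big(s_\Lambda\nabla b(\Xi)\big).$$

As $\Lambda\to\infty$, $\Xi$ tends to $Sy$ with all derivatives. Since $b(Sy)=b(y)$, the function $H_\Lambda$ tends to the expression in (d), uniformly on $[-\ell/2,\ell/2]\times\overline{D_1}$. Fix $\Lambda$ so large that $|H_\Lambda|\le\varepsilon$ on this set and $\Lambda^{-2}\|\nabla^2b\|_\infty\le\varepsilon$.

*Step 2. Creating the saddle.* Choose $a>0$ with $a\ell|\Delta\theta|\le\varepsilon/2$. By Lemma 3 there is $q\in C_c^\infty(D_{1/2})$ with $|q|\le a\ell/2$, $|\Delta q|\le\varepsilon/2$ and $q=\Lambda Q$ on some disc $D_R\subset D_{1/2}$. Put

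$$v_1:=\chi_\ell(t)\big(at\,\theta(y)+q(y)\big).$$

Where $\chi_\ell'\ne0$ we have $|t|\ge\ell/2$, hence $t(at\theta+q)\ge0$ and $\chi_\ell'\,(at\theta+q)\le0$. Therefore

$$\partial_tv_1\le a,\qquad|\Delta_yv_1|\le\varepsilon\qquad\text{everywhere}.\tag{3.1}$$

Moreover, $v_1=at+\Lambda Q$ on $Z:=\,]-\ell/2,\ell/2[\times D_R$.

*Step 3. Passing the corner.* Define

$$P(\tau,\eta):=R^2\,Y\Big(\frac{\tau-a}{R^2}+b\Big(\frac\eta{R\Lambda}\Big)\Big),\qquad v_2:=v_1+R^2V\Big(t,\frac yR\Big).$$

By (a) and (b), $P$ vanishes with all its derivatives for $\tau\le a$, and $P-\tau^+$ is bounded. The Hessian of $P$ is the sum of a nonnegative matrix of rank at most one and the block $\Lambda^{-2}Y'\,\nabla^2b$ in the variables $\eta$. Since $0\le Y'\le1$, we get (i).

Off the support of $v_2-v_1$, which is compact in $Z$, (3.1) gives $\nabla P(\nabla v_2)=0$ and $|\mathcal D_Pv_2|\le\varepsilon$. In $Z$, evaluating the right-hand sides at $(t,y/R)$, we have

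$$\nabla v_2=\big(a+R^2\partial_tV,\ R\Lambda\,\Xi\big),\qquad \nabla P(\nabla v_2)=\big(s_\Lambda,\ R\Lambda^{-1}s_\Lambda\nabla b(\Xi)\big).$$

As $\Delta Q=0$, it follows that $\mathcal D_Pv_2(t,y)=H_\Lambda(t,y/R)$. So $|\mathcal D_Pv_2|\le\varepsilon$ everywhere.

*Step 4. Removing the saddle.* Put $m:=a+2\delta R^2$. Choose $r'\in\,]0,\delta R^2]$ such that $b(\eta/(R\Lambda))=2\delta$ for $|\eta|\le r'$. By (a), $P-\tau$ is constant on

$$\Pi:=\{\tau\ge m-r',\ |\eta|\le r'\}.$$

By (c), $v_2=mt+\Lambda Q$ on $[-\ell/4,\ell/4]\times D_{R/2}$.

Let $R':=\min\{R/2,\ r'/(2\Lambda)\}$. By Lemma 3 take $\tilde q\in C_c^\infty(D_{R'})$ equal to $\Lambda Q$ near the origin, with $|\nabla\tilde q|\le r'/2$, $|\chi_{\ell/4}'\,\tilde q|\le r'$ and $|\Delta\tilde q|\le\varepsilon$. Set

$$v:=v_2-\chi_{\ell/4}(t)\,\tilde q(y).$$

On $]-\ell/4,\ell/4[\times D_{R'}$ we have $\nabla v\in\Pi$, and hence $\mathcal D_Pv=-\chi_{\ell/4}\Delta\tilde q$. This set contains the support of $v-v_2$, so (iv) holds. Finally, $v=mt$ for $|t|\le\ell/8$ and $y$ near the origin. Thus (ii) and (iii) hold for small $r$. ∎

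The construction can be squeezed in $y$ at no cost. For $\varrho\in\,]0,1]$ put

$$v^\varrho(t,y):=\varrho^2v(t,y/\varrho),\qquad P^\varrho(\tau,\eta):=\varrho^2P(\tau/\varrho^2,\eta/\varrho).\tag{3.2}$$

Then $\mathcal D_{P^\varrho}v^\varrho(t,y)=\mathcal D_Pv(t,y/\varrho)$, and $P^\varrho$ satisfies (i). Both $\nabla v^\varrho$ and $P^\varrho-\tau^+$ tend to zero uniformly as $\varrho\to0$.

## 4 An equation in three variables with a small right-hand side

The corners will be placed at $\lambda_k:=k-\frac12$, $k\ge1$. We also put $\lambda_0:=0$.

**Theorem 2** *There exist $M\in C^\infty(\mathbb R^3)$, a continuous function $u$ on $\mathbb R^3$, and sets $A,B\subset[-\frac12,\frac12]$ of the kind described in Lemma 2, such that*

**(i)** *$M-\frac14|\eta|^2$ is convex and $\big|M-\frac12(\tau^+)^2-\frac12|\eta|^2\big|\le1$;*

**(ii)** *$u-t/4$ has compact support and belongs to $W^{1,p}(\mathbb R^3)$ for all $p<\infty$;*

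**(iii)** *$\operatorname{div}\nabla M(\nabla u)=g$ in distributions, where $g$ is continuous and $|g|\le\frac14$;*

**(iv)** *every point $(t,y)$ of $E:=A\times B\times B$ is a limit of points $(t_k,y)\in E$, $t_k\ne t$, with*

$$\frac{u(t_k,y)-u(t,y)}{t_k-t}\ge\lambda_k.$$

**Proof.** We construct by induction smooth functions $M_k,u_k$, sets $E_k=A_k\times B_k\times B_k$, and numbers $m_k$ and $0<r_k\le\frac14$ such that

$$\lambda_k\le m_k-r_k,\qquad m_k+r_k\le\lambda_{k+1},\tag{4.1}$$

$$\nabla M_k(\tau,\eta)=(k,\eta)\quad\text{on }\Pi_k:=\{\tau\ge m_k-r_k,\ |\eta|\le r_k\},\tag{4.2}$$

$$\nabla u_k=(m_k,0)\ \text{ on }E_k,\qquad\partial_tu_k\le\lambda_{k+1}\ \text{ on }\mathbb R^3.\tag{4.3}$$

Write $g_k:=\operatorname{div}\nabla M_k(\nabla u_k)$ and $\varepsilon_k:=2^{-k-2}$. We start from

$$M_0=\tfrac12|\eta|^2,\qquad u_0=t/4,\qquad A_0=B_0=[-\tfrac12,\tfrac12],\qquad m_0=r_0=\tfrac14.$$

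Assume that stage $k-1$ has been constructed.

*Step 1. Moving along the flat piece.* Put $h:=\lambda_k-m_{k-1}\in\,]0,1]$. For some $c\in\,]0,1[$ there is $\psi\in C_c^\infty(]-1,1[)$ with $-r_{k-1}\le\psi'\le h$ and $\psi(t)=ht$ on $[-c,c]$. Let $B'$ be the union of the middle halves of the intervals of $B_{k-1}$. Choose a smooth $\vartheta(y)$ with values in $[0,1]$, equal to $1$ on $B'\times B'$ and compactly supported in the interior of $B_{k-1}\times B_{k-1}$.

Divide the intervals of $A_{k-1}$ into cells of length $2\sigma$ with centres $t_i$. Put $\ell:=c\sigma$ and

$$\tilde u:=u_{k-1}+\sum_i\sigma\,\psi\Big(\frac{t-t_i}\sigma\Big)\vartheta(y),\qquad A_k:=\bigcup_i\,[t_i-\ell/8,\ t_i+\ell/8].$$

The length $|A_k|=\frac c8|A_{k-1}|$ does not depend on $\sigma$. We take the division so fine that each interval contains at least two cells, $2\sigma\le|A_k|^k$, and

$$|\nabla_y\tilde u|\le r_{k-1},\qquad|\Delta_y\tilde u|\le\varepsilon_k\qquad\text{on }E_{k-1}.$$

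Then $\partial_t\tilde u\le\lambda_k$ everywhere, and $\nabla\tilde u\in\Pi_{k-1}$ on $E_{k-1}$. Moreover, $\nabla\tilde u=(\lambda_k,0)$ whenever $|t-t_i|\le\ell$ and $y\in B'\times B'$.

*Step 2. Passing the corner.* Take $m,r,P,v$ from Theorem 1 with this $\ell$ and with $\varepsilon_k$. Divide the intervals of $B'$ into cells of length $2\varrho$, and obtain $B_k$ by shrinking the cells by the factor $r$. The length $|B_k|=\frac r2|B_{k-1}|$ does not depend on $\varrho$. Let $y^j$ be the centres of the resulting square cells of $B'\times B'$. In the notation (3.2) set

$$u_k:=\tilde u+\sum_{i,j}v^\varrho(t-t_i,\ y-y^j),\qquad M_k:=M_{k-1}+P^\varrho(\tau-\lambda_k,\eta),$$

$$m_k:=\lambda_k+\varrho^2m,\qquad r_k:=\varrho^2r.$$

We take at least two cells in each interval, and $\varrho$ so small that

$$2\varrho\le|B_k|^k,\quad|\nabla v^\varrho|\le r_{k-1},\quad|P^\varrho-\tau^+|\le\varepsilon_k,\quad r_k\le r_{k-1},\quad\varrho^2(m+r)\le1 .$$

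Now (4.1)–(4.3) follow from these inequalities and from Theorem 1(ii), (iii). Furthermore, $u_k-u_{k-1}$ is compactly supported in $\operatorname{int}E_{k-1}$, and

$$|\nabla(u_k-u_{k-1})|\le2,\qquad\nabla u_k\in\Pi_{k-1}\ \text{ on }E_{k-1}.\tag{4.4}$$

In the cylinders $\{|t-t_i|<\ell,\ |y-y^j|<\varrho\}$, (4.2) and (4.4) show that $g_k$ is a translate of $\mathcal D_{P^\varrho}v^\varrho$. Elsewhere $\partial_tu_k\le\lambda_k$, so the new term of the Lagrangian is inactive. Thus $g_k=\Delta_y\tilde u$ on the rest of $E_{k-1}$, and $g_k=g_{k-1}$ outside $E_{k-1}$. Since $g_{k-1}=0$ on $E_{k-1}$, we obtain

$$|g_k-g_{k-1}|\le\varepsilon_k.\tag{4.5}$$

*Step 3. The limit.* The function $M:=\lim M_k$ agrees with $M_k$ on $\{\tau\le\lambda_{k+1}\}$, so it is smooth. We have $\sum\varepsilon_k=\frac14$ and

$$0\le\tfrac12(\tau^+)^2-\sum_{k\ge1}(\tau-\lambda_k)^+\le\tfrac18 .$$

This proves (i). In particular, $\nabla M$ has at most linear growth.

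By (4.4) and $|E_k|\le8^{-k}$, the functions $u_k-t/4$ converge in every $W^{1,p}$, $p<\infty$, and hence uniformly. This defines $u$ and gives (ii). By (4.3), $\nabla M(\nabla u_k)=\nabla M_k(\nabla u_k)$, so (iii) follows from (4.5) and $g_0=0$.

Finally, (4.1), (4.3) and (4.4) imply

$$\partial_tu_j\ge\lambda_k\quad\text{on }E_k\text{ for all }j\ge k.\tag{4.6}$$

To get (iv), choose $t_k\in A\setminus\{t\}$ in the interval of $A_k$ which contains $t$. ∎

The function $u$ is affine in a collar around each stage of the construction. This provides barriers.

Choose smooth functions $\Theta_k:\mathbb R^3\to[0,1]$, $k\ge0$, such that $1-\Theta_k$ has compact support in $\operatorname{int}E_k$ and $\Theta_k=0$ near $E_{k+1}\cup\operatorname{supp}(u-u_k)$. Choose $0<\delta_k\le2^{-k}$ with

$$\delta_k|\nabla\Theta_k|\le r_k,\qquad\delta_k|\Delta_y\Theta_k|\le\tfrac14,$$

and put

$$\gamma_k:=\sum_{j=0}^k\delta_j\Theta_j .$$

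Notice that every $\gamma_k$ vanishes on $E$.

**Lemma 5** *Each of the functions $w=u\pm\gamma_k$ satisfies $|\operatorname{div}\nabla M(\nabla w)|\le\frac12$ in distributions. Moreover, $\partial_tw\ge0$ a.e. in $\mathbb R^3$ and $\partial_tw\ge\lambda_k$ a.e. in $E_k$.*

**Proof.** The sets $\operatorname{supp}\nabla\Theta_j\subset E_j\setminus E_{j+1}$ are disjoint. On the $j$-th of them $\nabla u=(m_j,0)$ and $|\nabla w-\nabla u|\le r_j$. By (4.1) and (4.2),

$$\nabla M(\nabla w)=\nabla M(\nabla u)\pm(0,\nabla_y\gamma_k).$$

The divergence is therefore $g\pm\Delta_y\gamma_k$. The bounds on $\partial_tw$ follow from (4.1) and (4.6). ∎

## 5 The case $n\ge4$: singular minimizers and the Strong Maximum Principle

We can now prove the main result.

**Theorem 3** *Let $n\ge4$ and $\varepsilon>0$, and let $\Omega$ be the unit ball of $\mathbb R^n$. There exist a real-analytic Lagrangian $L$ satisfying (1.2), a relatively closed set $\Sigma\subset\Omega$ of Hausdorff dimension $n$, and two minimizers $U_1,U_2\in W^{1,2}(\Omega)\cap C(\overline\Omega)$ such that*

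**(i)** *for $i=1,2$ and every $x\in\Sigma$,*

$$\limsup_{x'\to x}\frac{|U_i(x')-U_i(x)|}{|x'-x|}=+\infty;$$

**(ii)** *$U_1\le U_2$ in $\Omega$ and $U_1=U_2$ on $\Sigma$, but $U_1\not\equiv U_2$.*

**Proof.** We regard $u$ and $\gamma_k$ as functions of $x=(t,y,z)$ independent of $z\in\mathbb R^{n-3}$, and denote by $\nabla'$ the gradient in $(t,y)$. Put

$$\Sigma:=\Omega\cap(E\times\mathbb R^{n-3}).$$

This set contains $E\times\{|z|<\frac12\}$. By Lemma 2 and the mass distribution principle [6], applied to the product measure, it has dimension $n$.

*Step 1. A stability property.* We claim that there are numbers $e_k\in\,]0,1]$, $k\ge0$, with the following property. Suppose that $L$ satisfies (2.1) and

$$L(\tau,\eta,\zeta)\ge M(\tau,\eta)+|\zeta|\quad\text{everywhere},\tag{5.1}$$

$$L(\tau,\eta,0)\le M(\tau,\eta)+e_k\quad\text{whenever }\tau\ge\lambda_k.\tag{5.2}$$

Let $U$ be the minimizer with boundary values $u-\gamma_0$ or $u+\gamma_0$. Then

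$$|U-u|\le\gamma_k+\delta_{k+1}\quad\text{in }\Omega\text{ for all }k\ge0.\tag{5.3}$$

By Theorem 2(ii) and Morrey's embedding, Lemma 1 applies. So $U$ has a modulus of continuity independent of $L$.

We argue by induction on $k$. Put $w:=u+\gamma_k$ and $W:=(U-w)^+\in W_0^{1,2}(\Omega)$. If $k\ge1$, then $\gamma_k=\gamma_{k-1}+\delta_k$ outside $E_k\times\mathbb R^{n-3}$, and the induction hypothesis gives $W=0$ there. Thus, for every $k\ge0$, Lemma 5 yields $\partial_tw\ge\lambda_k$ a.e. on $\{W>0\}$.

Compare $U$ with $U-W$. Using (5.1), (5.2), the convexity of $M$ and Lemma 5, we obtain

$$\begin{aligned}0&\ge\int_{\{W>0\}}\big(L(\nabla U)-L(\nabla w)\big)\,dx\\&\ge\int_\Omega\big(\nabla M(\nabla'w)\cdot\nabla'W+|\nabla_zW|\big)\,dx-e_k|\Omega|\\&\ge-\frac12\int_\Omega W\,dx+\int_\Omega|\nabla_zW|\,dx-e_k|\Omega|.\end{aligned}$$

On the other hand, $\int W=-\int z_1\,\partial_{z_1}W\le\int|\nabla_zW|$. Hence

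$$\int_\Omega W\,dx\le2e_k|\Omega|.$$

For fixed $k$, the modulus of continuity of $W$ is independent of $L$. We can therefore fix $e_k$, independently of $L$, so small that this inequality forces $W\le\delta_{k+1}$. The same argument applies to $(u-\gamma_k-U)^+$, and (5.3) follows.

Letting $k\to\infty$ in (5.3), we find that

$$U=u\quad\text{on }\Sigma.\tag{5.4}$$

*Step 2. A smooth Lagrangian.* Take a smooth, even, everywhere positive probability density $\kappa$ on $\mathbb R$ with finite second moment, and put

$$\omega(\tau):=\int_{\mathbb R}(s-\tau)^+\kappa(s)\,ds .$$

Then $\omega$ is positive and decreasing, $\omega''=\kappa>0$, and $\omega(\tau)=\tau^-+\omega(|\tau|)$. The function $|\tau|\,\omega(|\tau|)$ is bounded, so $\omega^2-(\tau^-)^2$ is bounded too. By placing almost all the mass of $\kappa$ very close to zero and letting its tail decay fast enough, we arrange that $\omega(\lambda_k)\le e_k/3$ for all $k\ge0$.

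The function $G(s):=\frac12s^2+1-e^{-s}$ is convex for $s\ge0$, where it satisfies $G'\ge1$ and $s\le G(s)\le s+\frac12s^2$. Define

$$L_1(\tau,\eta,\zeta):=M(\tau,\eta)+G\Big(\sqrt{\omega(\tau)^2+|\zeta|^2}\Big).$$

Since $\omega>0$ and $\omega''>0$, the square root is smooth and has a positive definite Hessian in $(\tau,\zeta)$. Together with Theorem 2(i), this shows that $\nabla^2L_1>0$ and that $L_1-\frac12|\xi|^2$ is bounded. Moreover, $L_1>M+|\zeta|$ everywhere, and $L_1(\tau,\eta,0)\le M(\tau,\eta)+2\omega(\tau)$ for $\tau\ge0$.

*Step 3. An analytic Lagrangian.* By Whitney's theorem [22], a smooth function on $\mathbb R^n$ can be approximated by a real-analytic one so that the errors in the function and in its first two derivatives are below any prescribed positive continuous function. We approximate $L_1$ with an error smaller than each of

$$1,\qquad\omega(\tau),\qquad L_1-M-|\zeta|,\qquad\text{the least eigenvalue of }\nabla^2L_1 .$$

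The resulting analytic $L$ has $\nabla^2L>0$ and satisfies (2.1), (5.1) and (5.2).

Let $U_1$ and $U_2$ be its minimizers with boundary values $u-\gamma_0$ and $u+\gamma_0$. Then (i) follows from (5.4) and Theorem 2(iv). The comparison principle and (5.4) give (ii), since $\gamma_0$ does not vanish identically on $\partial\Omega$.

It remains to obtain (1.2). Let $C:=\sup|L-\frac12|\xi|^2|$. By convexity,

$$\nabla L(\xi)\cdot h\le\xi\cdot h+\tfrac12|h|^2+2C\qquad\forall h\in\mathbb R^n.$$

The choice $h=\nabla L(\xi)-\xi$ gives $|\nabla L(\xi)-\xi|\le2\sqrt C$. Replace $L$ by $\mu^2L(\cdot/\mu)$ and $U_i$ by $\mu U_i$, with $\mu>0$ small. ∎

Since $\nabla^2L>0$, the SMP does hold for this Lagrangian with respect to every affine test function: Hopf's barrier, multiplied by a small constant, can be used in the comparison principle. Assertion (ii) shows that it fails with respect to the minimizer $U_1$.

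The example also rules out a priori estimates for classical solutions.

**Corollary 1** *For the Lagrangian of Theorem 3 there is a uniformly convergent sequence of smooth solutions of $\operatorname{div}\nabla L(\nabla U)=0$ in $\Omega$ whose gradients are not uniformly bounded in any neighbourhood of any point of $\Sigma$.*

**Proof.** Approximate the boundary values of $U_1$ uniformly by smooth functions. On a ball these satisfy the bounded slope condition, so the corresponding minimizers are Lipschitz [17], and hence smooth in $\Omega$. By comparison they converge uniformly to $U_1$. The assertion follows from Theorem 3(i). ∎

The variable $z$ is needed only to absorb the right-hand side in Theorem 2. We do not know whether Theorem 3 holds for $n=3$.

## 6 A one-point Strong Maximum Principle without star-shapedness

Let $n=2$ and

$$L(\xi)=\tfrac12\big((|\xi|-1)^+\big)^2.\tag{6.1}$$

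A domain $\Omega\ni0$ is *densely star-shaped* if the points $x$ with $[0,x]\subset\Omega$ are dense in it. For bounded domains of this kind, [13, Corollary 3] gives the *one-point SMP*: a continuous minimizer with $\bar u(x)\ge\bar u(0)+|x|$ in $\Omega$ satisfies equality throughout $\Omega$. The version for maxima follows by changing the sign. The conjecture in [13, Section 5] states that dense star-shapedness is also necessary.

**Theorem 4** *There is a bounded connected open set $\Omega\subset\mathbb R^2$, containing the origin and not densely star-shaped with respect to it, in which the one-point SMP holds for the Lagrangian (6.1).*

**Proof.** Enumerate the rationals of $]0,1[$ as $\varphi_1,\varphi_2,\dots$ and put

$$h(\varphi):=1+\sum_{\varphi_j\le\varphi}2^{-j},\qquad0\le\varphi\le1.$$

Let $K$ be the closure of $\{h(\varphi)e^{i\varphi}:0\le\varphi\le1\}$, and $\Omega:=D_3\setminus K$. The ray of argument $\varphi\in\,]0,1[$ meets $K$ only at the radii $h(\varphi-)$ and $h(\varphi)$.

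The set $\Omega$ is connected. Points with $r<h(\varphi)$ lie on unobstructed segments from the origin, or are limits of points that do. Points with $r>h(\varphi)$ are joined radially to the annulus $2<r<3$, which meets the rays with argument outside $[0,1]$. No point of the open set $\{2<r<3,\ 0<\varphi<1\}$ is visible from the origin, so $\Omega$ is not densely star-shaped.

Let $\bar u\ge|x|$ be a continuous minimizer with $\bar u(0)=0$, and put $Z:=\{x\in\Omega:\bar u(x)=|x|\}$.

*Step 1. Propagation along rays.* For (6.1), the local estimate [13, Theorem 1(i)] reads as follows. If $\bar u\ge\mu$ on a closed disc in $\Omega$ with centre $y$ and radius $\beta$, and $\bar u(y)>\mu+\beta$, then on this disc

$$\bar u(x)\ge\mu+(1+\eta)(\beta-|x-y|)\qquad\text{for some }\eta>0.$$

Take $\mu=|y|-\beta$. We see that $y\in Z$ as soon as the open disc contains a point of $Z\cap[0,y]$.

Hence the relatively closed set $Z$ propagates outwards along each ray until the ray leaves $\Omega$. In particular, $Z$ contains all points with argument outside $[0,1]$ and, by closedness, all points of $\Omega$ with $r<h(\varphi)$.

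*Step 2. Passing the end of a jump.* Fix a rational $\varphi_*\in\,]0,1[$, and put $r_*:=h(\varphi_*)$ and $\beta:=\frac12(r_*-h(\varphi_*-))$. Take any $0<\sigma<\beta/8$ so small that

$$80\,\frac s\beta\log\frac\beta s\le1\qquad\text{for }0<s<2\sigma.\tag{6.2}$$

We claim that $y_*:=(r_*+\sigma)e^{i\varphi_*}$ belongs to $Z$. Otherwise $\bar u-|x|$ has a positive lower bound on a disc in $\Omega$ with centre $y_*$ and radius $2\alpha<\sigma$.

For small $\varepsilon>0$ set $y:=y_*e^{-i\varepsilon}$, $\delta:=20\varepsilon^2/\beta$ and $s:=|x-y|$. On the annulus $\alpha\le s\le\beta$ consider Cellina's radial solution

$$w(x):=|y|-s+\delta\log\frac\beta s .$$

Its flux $\nabla L(\nabla w)=-\delta(x-y)/s^2$ is divergence free. Writing $x=re^{i\varphi}$ and $d:=r+s-|y|\ge0$, we have

$$w-|x|=\delta\log\frac\beta s-d,\qquad d\,(s+|y|-r)=4r|y|\sin^2\frac{\varphi-\varphi_*+\varepsilon}2.\tag{6.3}$$

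For small $\varepsilon$, $w\le\bar u$ on both boundary circles of the annulus.

We show that also $w\le|x|$ at the points of $K$ in the annulus. These points have $r>h(\varphi_*-)$, hence $\varphi\ge\varphi_*$ and $r\ge r_*$. If $s\ge2\sigma$, then $d\ge\sigma\ge\delta\log(\beta/\alpha)$ for small $\varepsilon$. If $s<2\sigma$, then (6.3) and (6.2) give $d\ge\varepsilon^2/(4s)\ge\delta\log(\beta/s)$.

It follows that $W:=(w-\bar u)^+$, extended by zero outside the annulus, belongs to $W^{1,1}_0(\Omega)$. Since $\bar u$ is a minimizer and the flux of $w$ is divergence free,

$$\int_{\{W>0\}}\big[L(\nabla\bar u)-L(\nabla w)-\nabla L(\nabla w)\cdot(\nabla\bar u-\nabla w)\big]\,dx\le0.$$

As $|\nabla w|>1$, the integrand is positive unless $\nabla\bar u=\nabla w$. Thus $W=0$.

Now take $x_*:=(|y|-\beta/2)e^{i\varphi_*}$, which lies in $Z$ by Step 1. At this point $s\to\beta/2$ as $\varepsilon\to0$, and $d\le9\varepsilon^2/\beta$ by (6.3). Since $20\log2>9$, we get $w(x_*)>|x_*|=\bar u(x_*)$ for small $\varepsilon$. This contradiction proves the claim.

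As $\sigma$ can be arbitrarily small, Step 1 shows that $Z$ contains all points $re^{i\varphi_*}\in\Omega$ with $r>h(\varphi_*)$. For rational $\varphi_*$ these points are dense in the remaining part of $\Omega$. Hence $Z=\Omega$. ∎
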